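\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Short Proof of the Nystr\"om Bound for Approximate Principal Components Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the bound of Homrighausen and McDonald on the distance between the principal subspace of a data set and its Nystr\"om approximation. The proof projects the eigenvector equation once and takes norms. It uses no perturbation theorem and no formula for the Nystr\"om projection, and it shows that the second of the two terms in the bound can be deleted. An equally short argument treats the column-sampling method. There we find that the bound originally stated is not valid in general, and we prove a sharp replacement.
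\end{abstract}

\section{Introduction}

Principal components analysis (PCA) summarizes data with many covariates by a few directions of large variance. Let $\X=[x_1,\ldots,x_p]\in\R^{n\times p}$ hold $n$ centered observations of $p$ covariates, and let $\bS=n^{-1}\X^\top\X$. We write $\lambda_j(\mathbf A)$ for the $j$th largest singular value of a matrix $\mathbf A$, taken to be zero when $j$ exceeds the rank, and we abbreviate $\lambda_j=\lambda_j(\bS)$. The target of PCA is the subspace
\[
\cV_d=\spn(v_1,\ldots,v_d),
\]
where the $v_i$ are orthonormal and $\bS v_i=\lambda_iv_i$.

When $\bS$ is too large to decompose, one can work with $l$ of its columns. \citet{HM} bounded the resulting error in $\cV_d$ for two ways of doing so. Our purpose is to derive such bounds as simply as possible.

\subsection{Approximation Methods}

Fix $1\le d\le l\le p$, and order the covariates so that the $l$ sampled ones come first. Partition
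\[
\bS=\begin{bmatrix}\bS_{11}&\bS_{21}^\top\\ \bS_{21}&\bS_{22}\end{bmatrix}=[L,\;R],
\qquad \bS_{11}\in\R^{l\times l},\quad L\in\R^{p\times l}.
\]

\textbf{The Nystr\"om method.} This method \citep{WS} computes the spectral decomposition $\bS_{11}=V(\bS_{11})\Lambda(\bS_{11})V(\bS_{11})^\top$, with eigenvalues $\mu_j=\lambda_j(\bS_{11})$, and extends the eigenvectors to $\R^p$. Up to a common scale factor, the extended vectors are
\begin{equation}\label{eq:z}
[z_1,\ldots,z_l]=\begin{bmatrix}V(\bS_{11})\\ \Omega\end{bmatrix},
\qquad \Omega=\bS_{21}V(\bS_{11})\Lambda(\bS_{11})^\dagger,
\end{equation}
where $\dagger$ denotes the pseudoinverse. The approximation to $\cV_d$ is the $d$-dimensional subspace $\cV_{nys,d}=\spn(z_1,\ldots,z_d)$. We write $\Omega_d$ for the first $d$ columns of $\Omega$.

\textbf{The column-sampling method.} Here $\cV_d$ is approximated by the span $\cV_{cs,d}$ of the $d$ leading left singular vectors of $L$.

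\subsection{Related Work}\label{sec:related}

Much of the theory for these methods concerns the error in approximating $\bS$ itself \citep{DM,KMT,GM}. Such estimates can be converted into subspace bounds by perturbation theory, as in \citet{Gittens}. More recently, \citet{BMR} have bounded the residuals of Nystr\"om-type eigenvectors under random sampling, and \citet{Qing} has analyzed Bernoulli column sampling for a noisy low-rank matrix. The bounds of \citet{HM} differ from these in that they control the subspace error for every data set and every choice of columns. Their Theorem~5.1 treats the Nystr\"om method and their Theorem~5.2 treats column sampling.

We refer throughout to the arXiv version of that paper. It contains no proofs, and we have not seen the authors' own argument. The form of their Nystr\"om bound, however, corresponds to a natural proof in three steps. First, apply the triangle inequality through the span $\cW_d$ of the $d$ leading eigenvectors of $\bS_{11}$, padded with zeros. Second, bound the distance from $\cV_d$ to $\cW_d$ by the $\sin\Theta$ theorem of \citet{DK}. Third, compute the distance from $\cW_d$ to $\cV_{nys,d}$ by inverting the Gram matrix $I+\Omega_d^\top\Omega_d$ with the Woodbury identity. The last two steps produce the two terms of the bound.

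Three ideas used below are taken from earlier work. Projecting an eigenvector equation and absorbing one term into the spectral gap is the mechanism of \citet{DK}. Treating singular vectors as eigenvectors of a Gram matrix is standard \citep[e.g.][]{YWS}. Finally, it is classical that a step of subspace iteration does not move a subspace away from the dominant one; see \citet{Saibaba} and, in connection with the Nystr\"om method, \citet[Proposition~2.1]{NT}. We use this last idea only in the supplementary Proposition~\ref{prop:U}.

\subsection{Our Contribution}

We prove the Nystr\"om bound in one step. The Davis--Kahan argument ordinarily compares invariant subspaces of two symmetric matrices, and $\cV_{nys,d}$ is in general not invariant under the padded $\bS_{11}$. We observe that two identities, both immediate from \eqref{eq:z}, can take the place of invariance. The whole proof is then about as long as a proof of the second step above, and the first and third steps disappear. So does the second term of the bound.

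We also determine the correct constant in the column-sampling bound, and we record a sharp version of the Nystr\"om bound. The main proof depends on neither.

\section{Approximate PCA}

Let $w_1,\ldots,w_l\in\R^p$ be the columns of $V(\bS_{11})$ padded with zeros, and split $\bS=\bS_0+E$, where
\[
\bS_0=\begin{bmatrix}\bS_{11}&0\\0&0\end{bmatrix}=\sum_{j=1}^l\mu_jw_jw_j^\top,
\qquad
E=\begin{bmatrix}0&\bS_{21}^\top\\ \bS_{21}&\bS_{22}\end{bmatrix}.
\]
All that we need from the definition \eqref{eq:z} is that
\begin{equation}\label{eq:facts}
\bS w_j=\mu_jz_j,
\qquad\text{and}\qquad
z_j-w_j\ \text{vanishes in the first $l$ coordinates}.
\end{equation}
This holds even if $\mu_j=0$, since then $\|\X w_j\|^2=n\mu_j=0$ and so $\bS w_j=0$.

\section{Theoretical results}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_\cG$ for the orthogonal projection onto a subspace $\cG$. As in \citet{HM}, the loss is $\Delta(\cG,\cH)=\|\Pi_\cG-\Pi_\cH\|_F$. If both subspaces have dimension $d$ and $g_1,\ldots,g_d$ is an orthonormal basis of $\cG$, expanding the square gives
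\begin{equation}\label{eq:loss}
\Delta(\cG,\cH)^2=2d-2\sum_{i=1}^d\|\Pi_\cH g_i\|^2=2\sum_{i=1}^d\|(I-\Pi_\cH)g_i\|^2 .
\end{equation}

\textbf{Results.} The following statements are deterministic, and they hold for any choice of eigenvectors when there are ties. The gaps $\epsilon$ and $\delta$ are nonnegative by interlacing, so requiring them to be positive only excludes division by zero.

\begin{theorem}[Nystr\"om bound]\label{thm:nys}
If $\epsilon=\lambda_d(\bS)-\lambda_{d+1}(\bS_{11})>0$, then
\[
\Delta(\cV_d,\cV_{nys,d})\le\frac{\sqrt2}{\epsilon}\|E\|_F
=\frac{\sqrt2}{n\epsilon}\Bigg(2\sum_{j=l+1}^p\sum_{k=1}^l(x_j^\top x_k)^2+\sum_{j=l+1}^p\sum_{k=l+1}^p(x_j^\top x_k)^2\Bigg)^{1/2}.
\]
\end{theorem}

\begin{theorem}[Column-sampling bound]\label{thm:cs}
If $\delta=\lambda_d(\bS)-\lambda_{d+1}(L)>0$ and $t=\lambda_{d+1}(L)/\lambda_d(\bS)$, then
\[
\Delta(\cV_d,\cV_{cs,d})\le\frac{\sqrt2\,\|R\|_F}{\sqrt{\lambda_d(\bS)^2-\lambda_{d+1}(L)^2}}
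=\sqrt{\frac{2(1-t)}{1+t}}\;\frac{1}{n\delta}\Bigg(\sum_{j=l+1}^p\sum_{k=1}^p(x_j^\top x_k)^2\Bigg)^{1/2}.
\]
\end{theorem}

\begin{remark}
The bound in Theorem~5.1 of \citet{HM} is the right side of Theorem~\ref{thm:nys} plus the nonnegative term
\[
\sqrt2\,\Big(\tr\big(\Omega_d^\top(I+\Omega_d\Omega_d^\top)^{-1}\Omega_d\big)\Big)^{1/2}.
\]
Their theorem therefore follows in full, with the same gap and the same constant.
\end{remark}

\begin{remark}\label{rem:example}
Theorem~5.2 of \citet{HM} asserts that $\Delta(\cV_d,\cV_{cs,d})\le\|R\|_F/\delta$. Theorem~\ref{thm:cs} implies this when $t\ge1/3$, and implies it for all $t$ with an extra factor of $\sqrt2$. For each $t<1/3$ the assertion can fail. Take $p=3$, $l=2$, $d=1$, $0\le t<a<1$, $s=\sqrt{1-t^2}$ and
\[
\bS=\begin{bmatrix}a&0&0\\0&t^2&ts\\0&ts&s^2\end{bmatrix}.
\]
This is the covariance matrix of the centered data $\X=\sqrt n\,H\bS^{1/2}$, where $n\ge4$ and $H$ has three orthonormal columns that each sum to zero. Its eigenvalues are $1,a,0$, and $v_1=(0,t,s)^\top$. The columns of $L$ are orthogonal, with norms $a$ and $t$. Hence $\cV_{cs,1}$ is the first coordinate axis, and
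\[
\Delta(\cV_1,\cV_{cs,1})=\sqrt2,\qquad \frac{\|R\|_F}{\delta}=\frac{s}{1-t}=\sqrt{\frac{1+t}{1-t}} .
\]
The second quantity is smaller than the first exactly when $t<1/3$. The same example gives equality in Theorem~\ref{thm:cs} for every $t\in[0,1)$.
\end{remark}

A somewhat longer argument, which passes through the left singular vectors of $\X$, removes $\bS_{21}$ from the Nystr\"om bound as well. Write $\X=[\x_1,\x_2]$ with $\x_1\in\R^{n\times l}$, and put
\[
\cU_d=\X\cV_d,\qquad
\widehat\cU_d=\spn(\X w_1,\ldots,\X w_d),\qquad
\widehat\cU_{nys,d}=\X\cV_{nys,d}.
\]
When $\mu_d>0$, the first two are the leading left singular subspaces of $\X$ and $\x_1$. The third is spanned by the plug-in approximation of \citet{HM}.

\begin{proposition}\label{prop:U}
If $\epsilon>0$ and $\mu_d>0$, then
\[
\Delta(\cU_d,\widehat\cU_{nys,d})\le\Delta(\cV_d,\cV_{nys,d})\le\Delta(\cU_d,\widehat\cU_d)\le\frac{\sqrt2}{\epsilon}\|\bS_{22}\|_F .
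\]
\end{proposition}

In the example of Remark~\ref{rem:example}, $\cV_{nys,1}$ is also the first coordinate axis and $\epsilon=s^2=\|\bS_{22}\|_F$, so this bound on $\Delta(\cV_d,\cV_{nys,d})$ is attained.

\section{Proofs}

Besides \eqref{eq:loss}, we use two elementary facts. Multiplying by an orthogonal projection does not increase any of our norms, and $\sum_i\|\mathbf Ag_i\|^2\le\|\mathbf A\|_F^2$ for orthonormal vectors $g_i$.

\begin{proof}[Proof of Theorem~\ref{thm:nys}]
Let $P=I-\sum_{j\le d}w_jw_j^\top$ and $Q=I-\Pi_{\cV_{nys,d}}$. For $j\le d$, \eqref{eq:facts} gives $Q\bS w_j=\mu_jQz_j=0$ and $\bS_0Pz_j=\bS_0(z_j-w_j)=0$. That is,
\begin{equation}\label{eq:key}
Q\bS=Q\bS P\qquad\text{and}\qquad \bS_0P=\bS_0PQ .
\end{equation}
Applying $Q$ to $\lambda_iv_i=\bS v_i$ and using $\bS=\bS_0+E$, we obtain
\[
\lambda_i\,Qv_i=Q\bS Pv_i=Q(\bS_0P)\,Qv_i+QEPv_i .
\]
The matrix $\bS_0P=\sum_{j>d}\mu_jw_jw_j^\top$ has norm $\mu_{d+1}$, and $\lambda_i-\mu_{d+1}\ge\epsilon$ for $i\le d$. Taking norms therefore gives $\epsilon\|Qv_i\|\le\|EPv_i\|$. By \eqref{eq:loss},
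\[
\Delta(\cV_d,\cV_{nys,d})^2=2\sum_{i=1}^d\|Qv_i\|^2\le\frac{2}{\epsilon^2}\|EP\|_F^2\le\frac{2}{\epsilon^2}\|E\|_F^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cs}]
Now let $Q=I-\Pi_{\cV_{cs,d}}$, $q_i=Qv_i$ and $\sigma=\lambda_{d+1}(L)$. Since $\bS^2=LL^\top+RR^\top$ and $Q$ commutes with $LL^\top$,
\[
\lambda_i^2\|q_i\|^2=q_i^\top\bS^2v_i=q_i^\top LL^\top q_i+q_i^\top RR^\top v_i
\le\sigma^2\|q_i\|^2+\|R^\top Qv_i\|\,\|R^\top v_i\| .
\]
Summing over $i\le d$ and applying the Cauchy--Schwarz inequality yields
\[
(\lambda_d^2-\sigma^2)\sum_{i=1}^d\|q_i\|^2\le\|R^\top Q\|_F\|R\|_F\le\|R\|_F^2 .
\]
The result follows from \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:U}]
Let $Q=I-\Pi_{\widehat\cU_d}$, and let $u_i=\X v_i/\sqrt{n\lambda_i}$ for $i\le d$. The $u_i$ form an orthonormal basis of $\cU_d$. Since $\X\X^\top=\x_1\x_1^\top+\x_2\x_2^\top$ and $Q$ commutes with $\x_1\x_1^\top$,
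\[
n\lambda_i\,Qu_i=(Q\x_1\x_1^\top)\,Qu_i+Q\x_2\x_2^\top u_i .
\]
Here $\|Q\x_1\x_1^\top\|=n\mu_{d+1}$, so $n\epsilon\|Qu_i\|\le\|\x_2\x_2^\top u_i\|$. The last inequality of the proposition now follows from \eqref{eq:loss} and $\|\x_2\x_2^\top\|_F=\|\x_2^\top\x_2\|_F=n\|\bS_{22}\|_F$.

For the middle inequality, write a vector $h\in\R^n$ as $h'+h''$ with $h'\in\cU_d$ and $h''\perp\cU_d$. The singular value decomposition of $\X$ shows that $\X^\top h'\in\cV_d$, that $\X^\top h''\perp\cV_d$, and that
\[
\|\X^\top h'\|^2\ge n\lambda_d\|h'\|^2,\qquad \|\X^\top h''\|^2\le n\lambda_d\|h''\|^2 .
\]
Thus $\|\X^\top h''\|^2\|h'\|^2\le\|\X^\top h'\|^2\|h''\|^2$. Adding $\|\X^\top h''\|^2\|h''\|^2$ to both sides gives
\begin{equation}\label{eq:angle}
\frac{\|(I-\Pi_{\cV_d})\X^\top h\|^2}{\|\X^\top h\|^2}\le\frac{\|(I-\Pi_{\cU_d})h\|^2}{\|h\|^2}
\qquad\text{whenever }\X^\top h\ne0 .
\end{equation}
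By \eqref{eq:facts} and $\mu_d>0$, the map $\X^\top$ takes $\widehat\cU_d$ bijectively onto $\cV_{nys,d}$. The singular value decomposition of this restriction provides an orthonormal basis of $\widehat\cU_d$ whose images form an orthogonal basis of $\cV_{nys,d}$. Summing \eqref{eq:angle} over that basis and using \eqref{eq:loss} proves the middle inequality.

The first inequality follows in the same way with $\X$ and $\X^\top$ exchanged. Indeed, $\X$ is injective on $\cV_{nys,d}$, because this subspace lies in the range of $\X^\top$.
\end{proof}

\section{Discussion}

The Nystr\"om vectors are not orthogonal, and the original bound contains a term that measures this defect. The identities \eqref{eq:key} depend only on the span of these vectors, which is why no such term arises here. Proposition~\ref{prop:U} also confirms an ordering that \citet{HM} observed in simulations: in the loss $\Delta$, the plug-in subspace $\widehat\cU_{nys,d}$ is never worse than $\widehat\cU_d$.

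All of these are worst-case bounds for a fixed set of columns. They do not decide whether the Nystr\"om or the column-sampling method is more accurate on a given data set, and they make no use of randomness in the choice of columns.

\end{document}
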